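# Coupling Limits of Decentralized LTI Synthesis for Discrete-time Large-scale Systems with Scalar Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity with respect to a virtual output lets each subsystem of a discrete-time network design its own stabilizing controller. The design succeeds when the load of every subsystem, defined as twice its weighted degree times its least passivating feedthrough, is below one. In this work, we study how far this threshold can be raised by any decentralized synthesis of linear time-invariant (LTI) dynamic state feedback. We consider heterogeneous minimum-phase subsystems with scalar inputs and outputs, on undirected graphs with nonnegative weights. For relative degree one and coupling gains of either sign, the best threshold is exactly the arithmetic–geometric mean of $1$ and $\sqrt2$, that is, $1.1981\ldots$. For relative degree at most $r$, the best threshold remains strictly above one, but tends to one as $r$ grows. We also find the sharp bound on the load at which one controller can stabilize all rings of identical subsystems. For relative degree one, an explicit controller storing three past outputs achieves the threshold $7/6$.

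## 1 Introduction

Passivity reduces the stabilization of a network to one design problem per subsystem. In discrete time it requires a feedthrough, which Aboudonia, Martinelli and Lygeros [1] supply through a virtual output $z_i=y_i+D_iv_i$. They observe a trade-off: local passivity needs a large $D_i$, whereas network stability needs a small one. When the output is a state coordinate, their synthesis imposes $D_i\le 1/(2d_i)$, where $d_i$ is the weighted degree. The same bound appears in the later dissipativity conditions of [2]. In continuous time, degree-based tests with dynamic multipliers are given in [3], and sufficient conditions beyond small gain and passivity in [4]. These results do not say how much coupling the best decentralized synthesis can tolerate.

In this paper, we address this question for minimum-phase subsystems with scalar ports, undirected graphs with nonnegative weights, and LTI controllers. Let $D_i^\star$ be the least feedthrough with which subsystem $i$ can be passivated, and call $2d_iD_i^\star$ its load. Let $c_r$ be the best load threshold that a decentralized synthesis can guarantee for relative degree at most $r$. Passivation gives $c_r\ge1$. We prove
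$$c_1=\operatorname{AGM}(1,\sqrt2)=1.1981\ldots,\qquad 1<c_r\le(2\pi r)^{1/r}.$$
Thus passivation is suboptimal for every fixed $r$, but no constant improvement holds for all $r$ at once. The improvement cannot be certified by any test that uses only the usual degree bound on the Laplacian. We also show that a single subsystem, connected in rings with copies of itself, can tolerate a load of at most $\csc^2(\pi/(2r+2))$, and that this bound is sharp.

The value of $c_1$ comes from a square that contains the spectrum of every signed and scaled coupling matrix. The same square was found for tridiagonal sign matrices in [10]. Turning a spectral region into a controller by a conformal map is classical in gain-margin optimization [7] and in iterative methods [8], [9]. The main new step is the converse, which must allow unrelated controllers for different subsystems. We show that a geometric mean of two such designs still avoids the square. For higher relative degrees, we use a non-quadratic perturbation of the passivity supply rate.

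Other costs of restricted information have been studied. The LQ performance lost by designing from local models is bounded in [5], and the conservatism of stability certificates based on compressed reports is analysed in [6]. Here the controllers are free, and we bound the coupling under which stabilization is possible.

Section 2 defines the thresholds. Section 3 determines $c_1$, and Section 4 treats higher relative degrees. Section 5 gives an explicit controller, and Section 6 concludes.

## 2 Problem Formulation

We use the model of [1] with scalar $u_i$, $v_i$ and $y_i$:
$$x_i^+=A_ix_i+B_iu_i+F_iv_i,\qquad y_i=C_ix_i,\qquad v_i=\sum_{j=1}^M l_{ij}(y_j-y_i).\tag{1}$$
Each pair $(A_i,B_i)$ is controllable and $F_i\ne0$. The weights satisfy $l_{ij}=l_{ji}\ge0$, $l_{ii}=0$ and $d_i=\sum_jl_{ij}>0$. We drop the index when discussing one subsystem.

The relative degree is the least $r$ with $CA^{r-1}B\neq0$. A subsystem is minimum phase if
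$$\det\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}\ne0\quad\text{for }|z|\ge1.\tag{2}$$
Let $\mathcal S_r$ be the set of minimum-phase subsystems of any order with relative degree at most $r$.

A *local controller* is a causal finite-dimensional real LTI system from $x_i$ to $u_i$. A closed loop is *stable* if its state matrix is Schur. Transfer functions are written in the delay $q=z^{-1}$, so stable ones have no poles in $|q|\le1$. We write $\mathbb D$ for the open unit disc and $G_i$ for the controlled transfer function from $v_i$ to $y_i$.

**Definition 2.1.** The least feedthrough $D_i^\star$ is the infimum of the $D>0$ for which some local controller stabilizes the isolated subsystem and gives $D+\operatorname{Re}G_i(q)>0$ on $|q|\le1$. The *load* is $\kappa_i=2d_iD_i^\star$.

Every $D_i$ satisfying the passivity inequality of [1] is at least $D_i^\star$. Hence the constraint $D_i\le1/(2d_i)$ requires $\kappa_i\le1$.

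**Definition 2.2.** A *decentralized synthesis* assigns a local controller to each subsystem as a function of $(A_i,B_i,F_i,C_i)$ and the unordered list of pairs $(l_{ij},C_j)$ of its neighbours. It *achieves the threshold $c$* on $\mathcal S_r$ if it stabilizes every network of subsystems from $\mathcal S_r$ whose loads are all below $c$. The supremum of the achievable thresholds is $c_r$.

This is the information used in [1]. The assignment is otherwise arbitrary.

It is convenient to take the neighbour average $w_i=d_i^{-1}\sum_jl_{ij}y_j$ as the input of subsystem $i$. Then $v_i=d_i(w_i-y_i)$ and $w=Py$, where $P=[l_{ij}/d_i]$ is stochastic. The transfer function $T_i$ from $w_i$ to $y_i$ satisfies
$$T_i=\frac{d_iG_i}{1+d_iG_i},\qquad 1+2d_iG_i=\frac{1+T_i}{1-T_i}.\tag{3}$$
Let $\mathsf A_i$ be the state matrix of the controlled subsystem when $w_i=0$, and let $\chi_i(q)=\det(I-q\mathsf A_i)$. The network is stable if and only if the polynomial
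$$\Big(\prod_i\chi_i(q)\Big)\det\big(I-\operatorname{diag}(T_i(q))P\big)\tag{4}$$
has no zero in $|q|\le1$. For identical controlled subsystems, (4) is the product of the polynomials $\chi(1-\zeta T)$ over the eigenvalues $\zeta$ of $P$.

If $\kappa_i<1$, passivation with $D=1/(2d_i)$ makes $\mathsf A_i$ Schur and gives $|T_i|<1$ on $|q|\le1$. Since $P$ is stochastic, (4) shows that $c_r\ge1$.

## 3 Control Synthesis for Relative Degree One

In this section, we determine $c_1$ in two steps:

(I) we locate the spectrum of the coupling when all $T_i$ are real multiples of one function;

(II) we show that using different functions cannot raise the threshold.

First, we describe which $T_i$ can be realized. The lemma is stated for any relative degree, since it is also used in Section 4.

**Lemma 3.1.** *Consider a minimum-phase subsystem of relative degree $r$ and degree $d$, and let $\hat A=A-dFC$. Every local controller gives*
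$$T(q)=\sum_{k=1}^rt_kq^k+O(q^{r+1}),\qquad t_k=dC\hat A^{k-1}F.\tag{5}$$
*Conversely, every stable real rational $T$ satisfying (5) is realized by a local controller for which $\mathsf A$ is Schur.*

*Proof.* We have $x^+=\hat Ax+Bu+dFw$ and $\hat A^kB=A^kB$ for $k<r$. With $\beta=CA^{r-1}B$, this gives
$$y(t+r)=C\hat A^rx(t)+\beta u(t)+\sum_{k=1}^rt_kw(t+r-k).$$
An impulse in $w(0)$ affects $u$ no earlier than time $1$, so the controller affects $y$ no earlier than time $r+1$. This proves (5).

For the converse, apply
$$u=\beta^{-1}(\nu-C\hat A^rx),\qquad \nu=q^{-r}\Big(T-\sum_{k=1}^rt_kq^k\Big)w.$$
The filter defining $\nu$ is stable and strictly causal. Its input is available locally from
$$dFw(t-1)=x(t)-\hat Ax(t-1)-Bu(t-1),$$
and this reconstruction is exact after one step from any initial condition. The resulting transfer function is $T$.

Finally, the determinant in (2) is unchanged by output injection and state feedback. It therefore equals $\beta z^{-r}\det(zI-\hat A+B\beta^{-1}C\hat A^r)$. Hence $\hat A-B\beta^{-1}C\hat A^r$ is Schur, and all states decay when $w=0$. ∎

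Note that if the realized $T$ has modulus below one on $|q|\le1$, then the isolated subsystem, for which $w=y$, is stable. By (3), $D^\star\le1/(2d)$.

For $r=1$, let $g=CF$. Realizing $T=dgq$ whenever $d|g|<1$ shows that $D^\star\le|g|/2$. Carathéodory's inequality states that $|f'(0)|\le2\operatorname{Re}f(0)$ if $f$ is analytic with positive real part on $\mathbb D$. Applied to $D+G=D+gq+\cdots$, it gives the reverse bound. Thus
$$\kappa_i=d_i|g_i|\quad\text{on }\mathcal S_1.\tag{6}$$

The impossibility results of this section use only the two subsystems
$$\Sigma_1:\ y^+=u+cv,\qquad \Sigma_2:\ y^+=u-cv,\tag{7}$$
with $c>0$. At degree one, both have load $c$.

The conditions of [2, Theorem 2], and those of [1] for $C_i=1$, certify stability under $v=-Ly$ for every symmetric $L$ with $0\preceq L\preceq2\operatorname{diag}(d_i)$. The multiplier test of [3] rests on the same bound. No test of this kind can pass the threshold one.

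**Lemma 3.2.** *If local controllers for $\Sigma_1$ and $\Sigma_2$ give a stable loop under $v=-Ly$ for every symmetric $2\times2$ matrix with $0\preceq L\preceq2I$, then $c\le1$.*

*Proof.* The case $L=0$ shows that $G_1$ and $G_2$ are stable. Put $f_k=1+2G_k$. Taking $L=2ee^\top$ with $\|e\|=1$ gives $e_1^2f_1+e_2^2f_2\ne0$ on $\mathbb D$. Hence $f_1/f_2$ is analytic and omits $(-\infty,0]$. Its square root $1+2cq+\cdots$ has positive real part, so $c\le1$. ∎

A Laplacian has more structure than this bound expresses. To use it, define the square
$$Q=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le1\}.$$
The next lemma extends the inclusion in [10, Lemma 3.1] to weighted graphs and settles (I).

**Lemma 3.3.** *If all $h_i\in[-1,1]$, then the eigenvalues of $\operatorname{diag}(h_i)P$ lie in $Q$.*

*Proof.* Let $\zeta y_i=h_i(Py)_i$ with $\zeta\ne0$ and $y\ne0$. Then $y_i=0$ wherever $h_i=0$. Put $\sigma_i=\operatorname{sign}h_i$. Multiplying by $d_i\bar y_i/|h_i|$ and summing gives
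$$\zeta\sum_{h_i\ne0}\frac{d_i|y_i|^2}{|h_i|}=\sum_{i<j}l_{ij}\big(\sigma_i\bar y_iy_j+\sigma_j\bar y_jy_i\big).$$
Each bracket is real or purely imaginary and has modulus at most $|y_i|^2+|y_j|^2$. So the right side lies in $(\sum_id_i|y_i|^2)Q$. The sum on the left is at least $\sum_id_i|y_i|^2$, and the claim follows. ∎

Let $\Omega=\{T\in\mathbb C:\zeta T\ne1\text{ for all }\zeta\in Q\}$. This is the image of the exterior of $Q$, including $\infty$, under inversion. Let $\psi:\mathbb D\to\Omega$ be the conformal map with $\psi(0)=0$ and $\mu=\psi'(0)>0$. By symmetry it has real coefficients, and the Schwarz–Christoffel formula reads
$$(1/\psi)'=-\mu^{-1}q^{-2}(1-q^4)^{1/2}.$$
A quarter of the unit circle is mapped onto a side of length $\sqrt2$. Therefore
$$\mu=\int_0^{\pi/2}\sqrt{\sin2\omega}\,d\omega=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2}=\operatorname{AGM}(1,\sqrt2),\tag{8}$$
where the last identity is due to Gauss.

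For (II), let $\mathcal P$ be the set of real matrices
$$\Pi=\begin{bmatrix}a_1&p_1\\p_2&a_2\end{bmatrix},\qquad p_k\ge0,\quad|a_k|+p_k\le1.$$
These describe modes of networks containing two types of subsystems.

**Lemma 3.4.** *Let $T_1,T_2\in\mathbb C$ satisfy $\det(I-\operatorname{diag}(T_1,T_2)\Pi)\ne0$ for all $\Pi\in\mathcal P$. Put $T_+=T_1$, $T_-=-T_2$ and*
$$f_\pm=\frac{1+T_\pm}{1-T_\pm},\qquad f=\sqrt{f_+}\sqrt{f_-},\qquad T=\frac{f-1}{f+1},\tag{9}$$
*with principal square roots. Then $f_\pm,f\in\mathbb C\setminus(-\infty,0]$, and $\zeta T\ne1$ for every $\zeta$ in the interior of $Q$.*

*Proof.* Diagonal matrices $\Pi$ show that neither $T_\pm$ is a real number of modulus at least one. Hence $f_\pm$ are finite and nonzero with $|\arg f_\pm|<\pi$, and the same holds for $f$.

Suppose that $s=1/T$ lies in the interior of $Q$. Since $f=(s+1)/(s-1)$ is not negative, $s$ is not real. After conjugating everything if necessary, $\operatorname{Im}s>0$. Parametrize the upper half-plane by
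$$s(\xi,\alpha)=\tanh\frac{\xi+\mathrm i\alpha}{2}=\frac{\sinh\xi+\mathrm i\sin\alpha}{\cosh\xi+\cos\alpha},\qquad\xi\in\mathbb R,\quad0<\alpha<\pi,$$
and for $\sigma=\pm1$ define
$$N_\sigma(s)=\frac{1+\sigma\operatorname{Re}s}{\operatorname{Im}s}=\frac{e^{\sigma\xi}+\cos\alpha}{\sin\alpha}.$$
Our point $s=s(\xi,\alpha)$ has $N_\sigma(s)>1$ for both signs, and $\alpha<\pi/2$ because $|s|<1$.

Now $\log f=\xi+\mathrm i(\alpha-\pi)$ is the mean of $\log f_+$ and $\log f_-$. Its imaginary part is below $-\pi/2$, so both $\arg f_\pm$ are negative. Consequently
$$s_\pm:=1/T_\pm=s(\xi\pm\eta,\alpha\pm\delta)$$
for some real $\eta$ and some $\delta$ with $|\delta|<\alpha$.

For real $\tau$, the points $z_\pm=s(\pm\tau,\pi/2\pm\delta)$ satisfy $z_+z_-=-1$. We choose $\tau$ so that the four inequalities
$$N_\sigma(s_\pm)\ge N_\sigma(z_\pm)\tag{10}$$
hold. Since $N_\sigma(z_\pm)=(e^{\pm\sigma\tau}\mp\sin\delta)/\cos\delta$, they are equivalent to
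$$e^{\pm\sigma\tau}\le R_\pm^\sigma:=\frac{e^{\sigma(\xi\pm\eta)}\cos\delta+\cos\alpha}{\sin(\alpha\pm\delta)}.$$
These are two upper bounds on $e^\tau$ and two on $e^{-\tau}$. They are compatible if the four products $R_\pm^+R_\pm^-$ and $R_+^\sigma R_-^\sigma$ are at least one. The Cauchy–Schwarz inequality gives
$$R_\pm^+R_\pm^-\ge\frac{(\cos\delta+\cos\alpha)^2}{\sin^2(\alpha\pm\delta)}\ge1$$
and
$$R_+^\sigma R_-^\sigma\ge\frac{(e^{\sigma\xi}\cos\delta+\cos\alpha)^2}{\sin^2\alpha-\sin^2\delta}\ge\frac{(e^{\sigma\xi}+\cos\alpha)^2\cos^2\delta}{\sin^2\alpha\cos^2\delta}=N_\sigma(s)^2>1.$$
Thus $\tau$ exists.

Put $p_\pm=\operatorname{Im}s_\pm/\operatorname{Im}z_\pm>0$ and $a_\pm=s_\pm-p_\pm z_\pm\in\mathbb R$. Then (10) says that $1+\sigma a_\pm\ge p_\pm$ for both signs $\sigma$, so $|a_\pm|+p_\pm\le1$. Moreover, $(s_+-a_+)(s_--a_-)=-p_+p_-$. Multiplying by $T_+T_-$ yields
$$(1-a_+T_1)(1+a_-T_2)-p_+p_-T_1T_2=0.$$
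This contradicts the hypothesis for $\Pi=\begin{bmatrix}a_+&p_+\\p_-&-a_-\end{bmatrix}$. ∎

**Theorem 3.1.** *For minimum-phase scalar-port subsystems of relative degree one on undirected graphs, the best threshold of a decentralized LTI synthesis is*
$$c_1=\operatorname{AGM}(1,\sqrt2).$$
*The upper bound already holds for the two subsystems (7) on regular graphs with equal weights.*

*Proof. Achievability.* Let $0<c<\mu$. The function $\psi(cq/\mu)$ is analytic near the closed unit disc and maps it onto a compact subset of $\Omega$. Hence some Taylor polynomial $\Psi(q)=cq+\cdots$ also maps the closed disc into $\Omega$.

If $\kappa_i<c$, then $h_i=d_ig_i/c\in[-1,1]$ by (6). Subsystem $i$ realizes $T_i=h_i\Psi$ by Lemma 3.1, using only its own model and degree. The determinant in (4) becomes $\prod_\zeta(1-\zeta\Psi(q))$, taken over the eigenvalues of $\operatorname{diag}(h_i)P$. By Lemma 3.3 it has no zero in $|q|\le1$.

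*Converse.* Suppose that a synthesis achieves a threshold greater than $c$. Apply it to the subsystems (7) on graphs in which every node has $\Delta\ge2$ neighbours and every edge has weight $1/\Delta$. The controller then depends only on the type $k\in\{1,2\}$ and on $\Delta$. Denote the resulting transfer function by $T_{k,\Delta}$.

On the complete bipartite graph $K_{\Delta,\Delta}$, the matrix $P$ has eigenvalues $0$ and $\pm1$. Placing one type on all its nodes shows that $T_{k,\Delta}$ is analytic on $\mathbb D$ and omits $\pm1$. It also vanishes at $0$. By Montel's theorem, along a subsequence of $\Delta=n!$ these functions converge locally uniformly to analytic functions
$$T_1=cq+O(q^2),\qquad T_2=-cq+O(q^2).$$

Fix $\Pi\in\mathcal P$ with rational entries and $p_1,p_2>0$. For all large $\Delta$ in the subsequence, $\Delta p_k$ and $e_k^\pm=\Delta(1-p_k\pm a_k)/2$ are nonnegative integers. Take two groups $V_1^\pm$ of $2\Delta^2p_2$ nodes of type 1, and two groups $V_2^\pm$ of $2\Delta^2p_1$ nodes of type 2. Connect them as follows:

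- inside each of $V_k^+$ and $V_k^-$, place an $e_k^+$-regular graph;
- between $V_k^+$ and $V_k^-$, place an $e_k^-$-regular bipartite graph;
- between $V_1^+$ and $V_2^+$, and between $V_1^-$ and $V_2^-$, place $2\Delta$ disjoint copies of $K_{\Delta p_2,\Delta p_1}$.

The regular graphs exist because the group sizes are even and exceed $\Delta$. Every node has $e_k^++e_k^-+\Delta p_k=\Delta$ neighbours.

Consider the closed-loop states that equal a common vector on $V_k^+$ and its negative on $V_k^-$, for $k=1,2$. They form an invariant subspace, on which the coupling is $w=\Pi y$. Since the network is stable,
$$\det\big(I-\operatorname{diag}(T_{1,\Delta},T_{2,\Delta})\Pi\big)\ne0\quad\text{on }\mathbb D.$$
This determinant equals one at $q=0$. Hurwitz's theorem therefore gives the same conclusion for $T_1,T_2$, and a second application extends it to every $\Pi\in\mathcal P$.

By Lemma 3.4, formula (9) now defines an analytic function $T=cq+O(q^2)$ on $\mathbb D$ whose reciprocal avoids the interior of $Q$. Since $T$ is an open map, its reciprocal avoids all of $Q$, so $T(\mathbb D)\subset\Omega$. The Schwarz lemma applied to $\psi^{-1}\circ T$ gives $c\le\mu$. ∎

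Note that the converse holds even if both models in (7) are known to every subsystem.

The symmetry of the weights is essential. On directed cycles of $\Sigma_1$ with unit weights, every root of unity occurs as an eigenvalue of $P$. Stability of all these cycles forces $T$ to omit the unit circle on $\mathbb D$. Then $|T|<1$, and so $c\le1$.

The signs also matter. If all $g_i$ have the same sign, the spectrum in Lemma 3.3 is real. The classical heavy-ball choice $\Psi=cq/(1+c^2q^2/4)$, cf. [9], then works for every $c<2$. Theorem 4.2 below includes the matching bound.

## 4 Control Synthesis for Higher Relative Degrees

For $r\ge2$, the fixed coefficients (5) prevent all $T_i$ from being multiples of one function. We therefore modify the supply rate. With $D=1/(2d)$, the passivity supply $\operatorname{Re}(\bar v(y+Dv))$ equals $\frac d2(|w|^2-|y|^2)$. Fix an even integer $m\ge r$, and define on $\mathbb C^2$
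$$S_\epsilon(y,w)=|w|^2-|y|^2+\epsilon\,\frac{2^m\operatorname{Im}\big((y\bar w)^m\big)}{(|y|^2+|w|^2)^{m-1}},\qquad S_\epsilon(0,0)=0.$$
Let $\Omega_\epsilon=\{T\in\mathbb C:S_\epsilon(T,1)>0\}$.

**Lemma 4.1.** *There is $\epsilon_0>0$ such that, for $|\epsilon|\le\epsilon_0$, the set $\Omega_\epsilon$ is open, convex and contains $0$. Moreover, $I-\operatorname{diag}(T_i)P$ is invertible on every undirected graph whenever all $T_i\in\Omega_\epsilon$.*

*Proof.* The perturbation is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. For small $|\epsilon|$, the function $S_\epsilon$ is therefore convex in $w$ and concave in $y$. Since $S_\epsilon(0,1)=1$, the claims about $\Omega_\epsilon$ follow.

We also have $S_\epsilon(y,w)=-S_\epsilon(w,y)$ and $S_\epsilon(Tw,w)=|w|^2S_\epsilon(T,1)$. If $y_i=T_iw_i$ and $w=Py$, Jensen's inequality gives
$$\sum_id_i|w_i|^2S_\epsilon(T_i,1)=\sum_id_iS_\epsilon(y_i,w_i)\le\sum_{i,j}l_{ij}S_\epsilon(y_i,y_j)=0.$$
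Hence $w=0$ and $y=0$. ∎

The set $\Omega_\epsilon$ extends beyond the unit disc in some directions and recedes in others. We let $\epsilon$ vary with frequency so that every subsystem gains on balance.

Write $\langle\cdot\rangle$ for the mean over $q=e^{\mathrm i\omega}$. Let $\mathcal K$ be the set of pairs $(W,b)$ such that:

- $W$ is a nonnegative cosine polynomial of degree less than $r$ with $\langle W\rangle=1$;
- $b$ is a Blaschke product of degree at most $r$ with real coefficients and $b(0)=0$.

**Lemma 4.2.** *There are a real sine polynomial $\gamma$ and a number $\delta>0$ such that $\langle W\gamma\operatorname{Im}b^m\rangle\ge2\delta$ for all $(W,b)\in\mathcal K$.*

*Proof.* The set $\mathcal K$ is compact in $L^2\times L^2$. Indeed, $W$ ranges over a compact finite-dimensional set, and a Blaschke factor whose zero converges to the circle tends almost everywhere to a unimodular constant.

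View $W$ as a Laurent polynomial in $q$. Since $m\ge r$, the function $Wb^m$ belongs to the Hardy space $H^2$, vanishes at $0$ and has real coefficients. It depends continuously on $(W,b)$.

Suppose that the closed convex hull of these functions contains zero. By compactness, some probability measure on $\mathcal K$ then satisfies
$$\mathbb E[W(x)b(x)^m]=0\quad\text{for }0<x<1.$$
Write $W=\sum_{k<r}W_k(2-q-q^{-1})^k$. Let $k$ be the least index for which $W_k\ne0$ with positive probability. Nonnegativity of $W$ near $\omega=0$ gives $W_k\ge0$ almost surely. Divide the identity by $(2-x-x^{-1})^k$ and let $x\to1$. Since $b(1)=\pm1$ and $m$ is even, bounded convergence gives $\mathbb E[W_k]=0$, a contradiction.

The element $X$ of least norm in the hull is therefore nonzero, and its inner product with every $Wb^m$ is at least $\|X\|^2$. A sufficiently long Taylor polynomial $\tilde X$ retains a positive uniform lower bound. Take $\gamma=\operatorname{Im}\tilde X$. Then $\langle W\gamma\operatorname{Im}b^m\rangle$ is half the inner product of $\tilde X$ and $Wb^m$. ∎

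We use the classical solution of extremal problems with rational kernels [11, §8.4]. Every nonzero linear combination of the first $r$ Taylor coefficients of $f\in H^\infty$ can be written as $\langle Wf\bar b_0\rangle$. Here $W\ge0$ is a trigonometric polynomial and $b_0$ is a Blaschke product, both of degree less than $r$.

The function $b_0$ is the unique maximizer of the real part of this functional on the unit ball. It thus has real coefficients if the functional does. Put $T=qf$ and $b=qb_0$, and replace $W$ by its even part. It follows that every nonzero real functional of $(t_1,\dots,t_r)$ is, on functions with real coefficients, a positive multiple of
$$\Lambda(T)=\langle W\operatorname{Re}(T\bar b)\rangle\quad\text{for some }(W,b)\in\mathcal K.\tag{11}$$

The upper bounds use the following fact.

**Lemma 4.3.** *If one local controller stabilizes all rings of copies of a subsystem with edge weights $d/2$, then $1+2dG$ is analytic on $\mathbb D$ and omits $(-\infty,0]$.*

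*Proof.* The eigenvalues $\cos(2\pi k/M)$ of $P$ include $0$ and are dense in $[-1,1]$. Hence $T$ is analytic on $\mathbb D$. By Hurwitz's theorem, $1-\zeta T\ne0$ there for every $\zeta\in[-1,1]$. Now apply (3). ∎

**Theorem 4.1.** *For minimum-phase scalar-port subsystems of relative degree at most $r$ on undirected graphs, the best threshold of a decentralized LTI synthesis satisfies*
$$1<c_r\le\min\{c_1,(2\pi r)^{1/r}\}.$$

*Proof. Lower bound.* Take $\gamma$ and $\delta$ from Lemma 4.2, and let $n$ be the degree of $\gamma$. For $0<\epsilon\le\epsilon_0/\|\gamma\|_\infty$, call a stable real rational function $T$ with $T(0)=0$ *admissible* if
$$T(q)\in\Omega_{\epsilon\gamma(q)}\quad\text{for }|q|=1.$$
If all $T_i$ are admissible, so are all $\tau T_i$ with $0\le\tau\le1$. By Lemma 4.1 and the argument principle, the determinant in (4) has no zero in $|q|\le1$.

Let $\mathcal J\subset\mathbb R^r$ be the set of coefficient vectors $(t_1,\dots,t_r)$ of admissible functions. It is open and convex. Let $\mathcal B$ be the compact set of such vectors for analytic $T$ with real coefficients, $T(0)=0$ and $|T|\le1$ on $\mathbb D$. We show that $\mathcal B\subset\mathcal J$ for small $\epsilon$.

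For $(W,b)\in\mathcal K$, the function $-\mathrm i\gamma b^m$ has real Laurent coefficients and at most $n$ negative powers of $q$. Replace each negative power $q^{-k}$ by $q^k$. This leaves the real part on the circle unchanged and produces a stable real rational function $\phi$ with
$$\operatorname{Re}\phi=\gamma\operatorname{Im}b^m,\qquad|\phi|\le(2n+1)\|\gamma\|_\infty\qquad(|q|=1).$$
Put $T_b=b\,(1+\epsilon(\phi-\delta))$. Since $|b|=1$ on the circle,
$$S_{\epsilon\gamma}(T_b,1)=-2\epsilon(\operatorname{Re}\phi-\delta)+2\epsilon\gamma\operatorname{Im}b^m+O(\epsilon^2)=2\epsilon\delta+O(\epsilon^2),$$
uniformly in $q$ and $b$. Fix $\epsilon$ so small that every $T_b$ is admissible.

Each functional (11) is at most one on $\mathcal B$, whereas
$$\Lambda(T_b)=1+\epsilon\big(\langle W\gamma\operatorname{Im}b^m\rangle-\delta\big)\ge1+\epsilon\delta.$$
No hyperplane can therefore separate a point of $\mathcal B$ from $\mathcal J$, so $\mathcal B\subset\mathcal J$. By compactness, $\rho\mathcal B\subset\mathcal J$ for some $\rho>1$.

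Choose $c\in(1,2)$ with $c/(2-c)\le\rho$. A subsystem in $\mathcal S_r$ with load below $c$ has a controller for which $T_0=dG/(c+dG)$ has modulus below one on $|q|\le1$. Under this controller,
$$T=\frac{cT_0}{1+(c-1)T_0}$$
has modulus at most $\rho$. Its first $r$ coefficients are thus those of an admissible function, which the subsystem realizes by Lemma 3.1. Hence $c_r\ge c>1$.

*Upper bound.* Clearly $c_r\le c_1$, and $c_1<2\pi$. For $r\ge2$, consider the delay line
$$x_1^+=x_2+v,\qquad x_k^+=x_{k+1}\ \ (1<k<r),\qquad x_r^+=u,\qquad y=x_1,$$
which lies in $\mathcal S_r$. With $u=0$ it has $G=q$, so $D^\star\le1$. By Lemma 3.1 and (3), every controller gives $G=q+O(q^{r+1})$.

If $2d<c_r$, one controller stabilizes all rings with weights $d/2$. By Lemma 4.3, the imaginary part of $\log(1+2dG)$ is bounded by $\pi$. Its Taylor coefficients are therefore bounded by $2\pi$. The coefficient of $q^r$ has modulus $(2d)^r/r$, so $2d\le(2\pi r)^{1/r}$. ∎

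Theorem 4.1 concerns a threshold that must serve all subsystems together. A particular subsystem connected only to copies of itself may gain more. The next theorem gives the largest possible gain.

**Theorem 4.2.** *Let one local controller stabilize all rings of copies of a subsystem in $\mathcal S_r$ with edge weights $d/2$. Then*
$$2dD^\star\le\bar c_r:=\csc^2\frac{\pi}{2r+2}.$$
*For every $r$, no smaller constant is valid.*

*Proof.* By Lemma 4.3, $1+2dG=p^2$ with $p(0)=1$ and $\operatorname{Re}p>0$ on $\mathbb D$. Let $Z$ be the lower shift matrix of size $r+1$. Split $p(Z)=R+J$ into its symmetric and skew-symmetric parts. The Toeplitz matrix $R$ is positive semidefinite with unit diagonal, and $J$ is the entrywise product of $R$ and $E=[\operatorname{sign}(j-k)]$. Schur's inequality for entrywise products [13, §5.5] gives $\|J\|\le\|E\|$.

The eigenvectors of $E$ are $(1,\zeta,\dots,\zeta^r)$ with $\zeta^{r+1}=-1$, and the eigenvalues are $(\zeta+1)/(\zeta-1)$. Hence $\|E\|=\cot(\pi/(2r+2))$. The symmetric part of $2dG(Z)$ therefore satisfies
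$$R^2+J^2-I\succeq-\bar c_rI.\tag{12}$$

For $D>\bar c_r/(2d)$, inequality (12) shows that $T=G/(2D+G)$ has $\|T(Z)\|<1$. By the Carathéodory–Fejér theorem, $T$ agrees up to order $r$ with $\|T(Z)\|$ times a real finite Blaschke product. Lemma 3.1, applied with degree $1/(2D)$, realizes this function. The note following that lemma gives $D^\star\le D$.

For sharpness, let $0<\theta<1$ and take the observer-form realization of
$$(1-\theta q)^2y=q^ru+4\theta qv$$
of order $\max\{r,2\}$. It is controllable and lies in $\mathcal S_r$. With $u=0$, we have $1+G=p^2$ for $p=(1+\theta q)/(1-\theta q)$.

Take $d=1/2$. The Laplacian eigenvalues $\lambda$ lie in $[0,1]$, and $1+\lambda G=1-\lambda+\lambda p^2$ has no zero in $|q|\le1$. Thus every ring is stable.

All controllers give the same matrix $G(Z)$. The load $2dD^\star=D^\star$ is therefore at least the negative of the least eigenvalue of $R^2+J^2-I$. As $\theta\to1$, we have $R\to\mathbf 1\mathbf 1^\top$ and $J\to E$. The eigenvalue $-\|E\|^2$ of $E^2$ is double, so it has an eigenvector orthogonal to $\mathbf 1$. Hence the load tends to $\bar c_r$. ∎

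The extremal role of $((1+q)/(1-q))^2$ among squares of functions with positive real part is classical [12].

## 5 Example

Most of the improvement in Theorem 3.1 needs little memory. For subsystems in $\mathcal S_1$, consider
$$u_i(t)=\frac{1}{C_iB_i}\Big(d_ig_iy_i(t)-C_iA_ix_i(t)-\frac16y_i(t-3)\Big).\tag{13}$$
The outputs then satisfy
$$y(t+1)+\tfrac16y(t-3)=\operatorname{diag}(d_ig_i)Py(t).$$
We verify that (13) achieves the threshold $7/6$.

If all loads are at most $c<7/6$, Lemma 3.3 shows that the modes are roots of $z^4-\zeta z^3+1/6$ with $\zeta\in cQ$. For $\zeta=0$ these lie inside the unit circle. A root on the circle would require $\zeta=e^{\mathrm i\omega}+e^{-3\mathrm i\omega}/6$.

By quarter-turn symmetry, it suffices to take $0\le\omega\le\pi/2$. With $X=\cos(\omega-\pi/4)\in[1/\sqrt2,1]$, we obtain
$$\operatorname{Re}\zeta+\operatorname{Im}\zeta=\sqrt2\Big(\frac32X-\frac23X^3\Big).$$
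This concave function has endpoint values $7/6$ and $5\sqrt2/6>7/6$. Hence such a $\zeta$ lies outside $cQ$, and all roots stay inside the circle. The outputs decay exponentially, and so do the states because the subsystems are minimum phase.

For instance, connect two copies of $y^+=u+1.15v$ by an edge of weight one. Under any common static gain, the two eigenvalues differ by $2.3$, so the network is unstable. No passivating controller satisfies $D\le1/(2d)$, since $D^\star=0.575$. Controller (13) stabilizes this network, and every other undirected network of subsystems from $\mathcal S_1$ with loads at most $1.15$.

## 6 Conclusions

We quantified how far virtual-output passivation is from the best decentralized LTI synthesis, for minimum-phase scalar-port subsystems on undirected graphs. For relative degree one, the guaranteed coupling can be raised by exactly the factor $\operatorname{AGM}(1,\sqrt2)$. For every bound on the relative degree some improvement remains, and it vanishes as the bound grows.

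For $r\ge2$, the exact value of $c_r$ remains open, and our proof gives no explicit lower bound on $c_r-1$. Vector ports, time-varying controllers and zeros on or outside the unit circle are not covered. The last restriction excludes the integrator-augmented microgrid model of [1].

## References

[1] A. Aboudonia, A. Martinelli and J. Lygeros, "Passivity-based decentralized control for discrete-time large-scale systems," arXiv:2107.07277, 2021.

[2] A. Martinelli, A. Aboudonia and J. Lygeros, "Interconnection of (Q,S,R)-dissipative systems in discrete time," arXiv:2311.08088, 2023.

[3] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[4] I. Lestas and G. Vinnicombe, "Heterogeneity and scalability in group agreement protocols: Beyond small gain and passivity approaches," *Automatica*, vol. 46, 2010.

[5] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

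[6] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[7] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

[8] W. Niethammer and R. S. Varga, "The analysis of k-step iterative methods for linear systems from summability theory," *Numerische Mathematik*, vol. 41, 1983.

[9] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[10] S. N. Chandler-Wilde, R. Chonchaiya and M. Lindner, "On the spectra and pseudospectra of a class of non-self-adjoint random matrices and operators," arXiv:1107.0177.

[11] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[12] D. A. Brannan, J. G. Clunie and W. E. Kirwan, "On the coefficient problem for functions of bounded boundary rotation," *Annales Academiae Scientiarum Fennicae, Series A I*, no. 523, 1973.

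[13] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
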